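# Approximately Optimal Reinforcement Learning with Fewer Greedy Calls

Claude

*Autonomous unpublished manuscript*

## Abstract

Conservative policy iteration uses $O(\varepsilon^{-2})$ calls to an $\varepsilon$-greedy policy chooser to find a policy whose optimal policy advantage is below $2\varepsilon$. We present *thinned policy iteration*, which limits how fast an unlikely action may gain probability. With $n$ actions and the same assumptions, the algorithm (1) improves performance at every update, (2) stops after $\tilde O((n/\varepsilon)^{4/3})$ calls and (3) meets the same threshold $2\varepsilon$. The number of calls falls to $\tilde O(n/\varepsilon)$ if the threshold is raised by a logarithmic factor, or if the chooser may be called at a restart distribution simulated from the given one. We also prove that every algorithm needs $\tilde\Omega(1/\varepsilon)$ calls, so these last two bounds are optimal in $\varepsilon$ up to logarithms. None of the upper bounds depends on the number of states, the discount factor or a coverage coefficient.

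## 1 Introduction

Kakade and Langford [6] reduced reinforcement learning to repeated calls to a *greedy policy chooser*, a routine whose output is nearly greedy on average over the states that the current policy visits. Each call solves a regression or classification problem, and each answer must be stored. The number of calls is therefore a basic cost of the reduction. For rewards in $[0,1]$, their main theorem [6, Theorem 4.4] bounds it by $72/\varepsilon^2$. Faster rates have since been proved under coverage or gradient dominance conditions, but we know of no improvement to the exponent for the guarantee of that theorem.

In this paper we lower the exponent to $4/3$ for every fixed action set, keeping the assumptions and the other conclusions. We also show that the optimal exponent is $1$ after either of two small relaxations.

The algorithm has three ingredients: (1) a *thinned* update, under which the chooser's guarantee survives the change of state distribution, (2) a *ramp* of geometrically growing steps, which turns a moderately large policy advantage into a comparable gain, and (3) a *probe*, which looks for such an advantage by overshooting the current update. We review the existing bounds, state the results and the algorithm, and then prove the lower bound.

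## 2 Preliminaries

Consider a finite Markov decision process (MDP) with $n\ge2$ actions, rewards $\mathcal R(s,a)\in[0,1]$, discount factor $\gamma$ and horizon $H=1/(1-\gamma)$. For rewards in $[0,R]$, replace $\varepsilon$ by $\varepsilon/R$ in all call counts. A **$\mu$-restart** begins a new trajectory from a fixed distribution $\mu$. Policies $\pi(a;s)$ are stationary and stochastic.

Distributions over states are row vectors and functions are column vectors, so $df$ is an expectation. Let $P_\pi$ and $\mathcal R_\pi$ be the transition matrix and mean reward under $\pi$, and let $M_\pi=(1-\gamma)(I-\gamma P_\pi)^{-1}$, a stochastic matrix. The normalized **value**, the **future state distribution** and the **performance** are

$$V_\pi=M_\pi\mathcal R_\pi,\qquad d_\pi=\mu M_\pi,\qquad \eta(\pi)=\mu V_\pi\in[0,1].$$

Thus $d_\pi$ is the law of $s_\tau$, where $\tau$ is an independent time with $\Pr(\tau=t)=(1-\gamma)\gamma^t$.

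Let $Q_\pi(s,a)=(1-\gamma)\mathcal R(s,a)+\gamma E[V_\pi(s')\mid s,a]$ and $A_\pi=Q_\pi-V_\pi$. For a policy $\sigma$, write $A_\pi(s,\sigma)=\sum_a\sigma(a;s)A_\pi(s,a)$. The performance difference lemma [6, Lemma 6.1] states that

$$V_\sigma-V_\pi=H\,M_\sigma A_\pi(\cdot,\sigma).\tag{2.1}$$

The **policy advantage** of $\sigma$ is $\mathbb A_\pi(\sigma)=d_\pi A_\pi(\cdot,\sigma)$. Its maximum over $\sigma$ is

$$\mathrm{OPT}(\pi)=d_\pi m_\pi,\qquad\text{where } m_\pi(s)=\max_aA_\pi(s,a)\in[0,1].$$

**Definition 2.1** ([6, Definition 4.3]). An **$\varepsilon$-greedy policy chooser** $G_\varepsilon(\pi,\nu)$ takes a policy $\pi$ and a state distribution $\nu$. It returns a policy $\pi'$ whose **error** $\xi=m_\pi-A_\pi(\cdot,\pi')\in[0,1]$ satisfies $\nu M_\pi\xi\le\varepsilon$.

The chooser may return any valid answer at each call. Unless we say otherwise, it is called with $\nu=\mu$, so that $d_\pi\xi\le\varepsilon$.

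As in [6], $\varepsilon\in(0,1]$ is known. For a sufficiently large absolute integer $L_0$, set

$$L=\max\{L_0,\lceil\log(n/\varepsilon)\rceil\},\qquad\lambda=L^{-2},\qquad\zeta=e^{-10L},\qquad N=21nL^3.$$

We use $L\ge L_0$ without further comment. Constants in $O(\cdot)$ are absolute and do not depend on $L_0$. The notations $\tilde O$ and $\tilde\Omega$ hide powers of $L$, and $x^+=\max\{x,0\}$.

## 3 The Cost of Current Methods

We ask three questions:

(1) How large a step is safe when the chooser is accurate only on average?

(2) How many calls suffice to make $\mathrm{OPT}(\pi)$ small?

(3) How many calls are necessary?

### 3.1 Methods with a Quadratic Penalty

Conservative policy iteration gives $\pi'$ a mixture weight $b/H$. The first-order gain is $b\,\mathbb A_\pi(\pi')$. However, the step can move probability of order $b$ to states where $\pi'$ is unconstrained, at a cost of order $b^2$. Near termination this leads to $b\approx\varepsilon$ and a gain of about $\varepsilon^2$ per call.

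Safe policy iteration [9] and trust region methods [12] refine the penalty, which remains quadratic. Variance reduction [1] lowers the number of sampled trajectories to $\tilde O(\varepsilon^{-3})$, but does not lower the number of oracle calls.

### 3.2 Methods that Use Coverage

Scherrer [11] obtains $\tilde O(H/\varepsilon)$ iterations for conservative policy iteration, with a loss bound that involves the concentrability of all policies. Policy search by dynamic programming [3, 11] needs $\tilde O(H)$ calls, but it returns a non-stationary policy and its guarantee depends on coverage.

Under gradient dominance with constant $C_{\rm gd}$, the optimization error after $k$ calls is of order $C_{\rm gd}^2/k$, ignoring horizon factors [14] (see also [4]). This reaches the chooser's error floor after about $C_{\rm gd}/\varepsilon$ calls. Such coefficients can be infinite, so these results leave questions 2 and 3 open for general MDPs.

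## 4 Learning with Fewer Calls

Let $\pi'=G_\varepsilon(\pi,\mu)$ and $0<b\le\lambda$. Define

$$y(s,a)=\lambda H\pi(a;s)+\zeta,\qquad w(s,a)=\min\{b,y(s,a)\}\,\pi'(a;s),\qquad|w|(s)=\sum_aw(s,a).$$

The **thinned policy** $\pi^b=w/b+(1-|w|/b)\pi$ draws an action from $\pi'$, keeps it with probability $\min\{1,y/b\}$, and otherwise draws from $\pi$. In particular, $\pi^b=\pi'$ when $b\le\zeta$. The **thinned step** of size $b$ is

$$\pi_{\rm new}=\Big(1-\frac bH\Big)\pi+\frac bH\,\pi^b=\pi+\frac{w-|w|\pi}{H}.\tag{4.1}$$

The idea of limiting probability ratios is familiar from proximal policy optimization [13]. Lower bounds on action probabilities are used to control distribution shift in [14].

We split the effect of a step into a profit and a loss,

$$p=|w|\,m_\pi,\qquad\ell=\sum_aw(\cdot,a)\big(m_\pi-A_\pi(\cdot,a)\big).$$

Then $0\le p\le b$ and $0\le\ell\le b\xi$. By (2.1),

$$b\,A_\pi(\cdot,\pi^b)=p-\ell,\qquad V_{\pi_{\rm new}}-V_\pi=M_{\pi_{\rm new}}(p-\ell).\tag{4.2}$$

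### 4.1 Policy Improvement

Our answer to question 1 has no quadratic penalty.

**Theorem 4.1.** *For every $0<b\le\lambda$, the thinned step satisfies*

$$\eta(\pi_{\rm new})-\eta(\pi)\ge b\left[\Big(1-\frac{10}L\Big)\mathbb A_\pi(\pi^b)-\frac{50\varepsilon}L\right].$$

The proof is in the appendix. Thinning may discard the useful part of $\pi'$, so we need to measure how much it discards. Let

$$r(s)=\sum_a\frac{w(s,a)}{y(s,a)}\in[0,1].$$

Since $(1-x/2)^+\le\min\{1,1/x\}$ for $x>0$,

$$1-\frac{|w|(s)}b\le\sum_a\pi'(a;s)\Big(1-\frac{y(s,a)}{2b}\Big)^+\le r(s).\tag{4.3}$$

A **run** is a sequence $\pi_0,\pi_1,\dots$ of policies produced by thinned steps whose sizes satisfy $\sum_tb_t\le\lambda$. Within a run, the subscript $t$ refers to $\pi_t$ and to the step taken from it.

**Lemma 4.2.** *In any run, $\sum_tr_t(s)\le N$ at every state $s$.*

*Proof.* Fix $(s,a)$. Equation (4.1) gives

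$$(1-b_t)(1+\lambda w_t/y_t)\,y_t\le y_{t+1}\le y_t+\lambda b_t.$$

By the second inequality, $y$ grows by a factor of at most $1+1/\zeta$ over the run. Taking logarithms in the first and summing,

$$\frac\lambda2\sum_t\frac{w_t}{y_t}\le\log(1+1/\zeta)+2\lambda\le10.5L.$$

Now sum over the actions. $\square$

The **ramp** from $\pi_0$ is the run with

$$b_0=\zeta,\qquad b_t=\kappa X_t\quad(t\ge1),\qquad\text{where } X_t=\sum_{j<t}b_j,\quad\kappa=\frac1{4N}.$$

It returns $\pi_{t^*}$, where $t^*$ is the last index with $X_{t^*}\le\lambda$. Since $X_t=\zeta(1+\kappa)^{t-1}$, we have $X_{t^*}\ge\lambda/2$ and $\kappa t^*\le11L$. A ramp therefore makes $O(nL^4)$ calls.

**Theorem 4.3.** *Let $C=4000$. If $\mathrm{OPT}(\pi_0)\ge CL\varepsilon$, then the ramp from $\pi_0$ satisfies*

$$\eta(\pi_{t^*})-\eta(\pi_0)\ge\frac{\mathrm{OPT}(\pi_0)}{CL^2}\ge\frac\varepsilon L.$$

The proof is in the appendix. This gain is linear in the policy advantage, whereas the gain in [6, Corollary 4.2] is quadratic.

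### 4.2 Answering Question 2

Our main theorem concerns the algorithm of Section 5.

**Theorem 4.4.** *Thinned policy iteration uses only $\mu$-restarts and calls to $G_\varepsilon(\cdot,\mu)$. On every MDP, with probability at least $1-\delta$:*

*i) each policy update strictly increases $\eta$;*

*ii) the algorithm stops after $O\big((n/\varepsilon)^{4/3}L^{12}\big)$ calls;*

*iii) the returned policy satisfies $\mathrm{OPT}(\pi)<2\varepsilon$.*

Two relaxations give a nearly linear number of calls. For the second, let $U$ be the transition matrix of the uniform policy, and let

$$\nu_\pi=\frac9{10}\,\mu\sum_{k\ge0}\Big(\frac1{10}M_\pi U\Big)^k.\tag{4.4}$$

One $\mu$-restart yields a sample from $\nu_\pi$: stop with probability $9/10$, and otherwise follow $\pi$ for $\tau$ steps, take one uniform action and repeat. Shifting the training distribution towards that of the next policy is also the idea behind [10].

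**Theorem 4.5.** *Each of the following is achieved, with probability at least $1-\delta$, by an algorithm whose updates all increase $\eta$:*

*a) $\mathrm{OPT}(\pi)\le(CL+3)\varepsilon$ after $O(nL^5/\varepsilon)$ calls to $G_\varepsilon(\cdot,\mu)$;*

*b) $\mathrm{OPT}(\pi)<2\varepsilon$ after at most $1+400(n+L)/\varepsilon$ calls of the form $G_\varepsilon(\pi,\nu_\pi)$.*

The proof is in the appendix.

The global guarantee of [6] carries over. Let $\pi^*$ be optimal and let $D$ be any start distribution. By [6, Corollary 4.5], $\mathrm{OPT}(\pi)<\varepsilon'$ implies

$$DV_{\pi^*}-DV_\pi\le\varepsilon'H^2\left\|\frac{DM_{\pi^*}}{\mu}\right\|_\infty.$$

Theorems 4.4 and 4.5(b) give this with the original value $\varepsilon'=2\varepsilon$.

## 5 Thinned Policy Iteration

If $n^2\varepsilon>1$, then $\varepsilon^{-2}\le(n/\varepsilon)^{4/3}$, and we run the algorithm of [6]. So assume $n^2\varepsilon\le1$, and set

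$$K=NL^2,\qquad T=\big\lceil L^{10}(n^4/\varepsilon)^{1/3}\big\rceil,\qquad\beta=\lambda/T.$$

These choices give

$$K\le T/4,\quad T\zeta\le1,\quad2\zeta\le\beta,\quad K^2\beta=O(L^{-2}),\quad K^3\beta^3\le N^2K^2\beta^3=O(\varepsilon L^{-20}).\tag{5.1}$$

Let $\mathcal B=\{\beta,\beta/2,\beta/4,\dots\}$, ending at the first value that is at most $\zeta$. This set has $O(L)$ elements.

We write $\hat{\mathbb A}$ for an estimate of a policy advantage with error at most $\varepsilon/10$. By [6, Section 5], one such estimate with failure probability $\delta'$ takes $O(n^2\varepsilon^{-2}\log(2/\delta'))$ restarts. Give the $i$-th estimate failure probability $\delta/(2i^2)$. Then all estimates are accurate with probability at least $1-\delta$, and we assume this in the proofs of Theorems 4.4 and 4.5.

Call a policy **steep** if the chooser's answer for it has $\hat{\mathbb A}\ge(CL+1)\varepsilon$. A steep policy has $\mathrm{OPT}\ge CL\varepsilon$. Any other policy has $\mathrm{OPT}\le\Gamma$, where $\Gamma=(CL+3)\varepsilon$.

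Starting from any policy $\pi$, the algorithm is:

(1) Obtain $\pi'=G_\varepsilon(\pi,\mu)$ and estimate $\mathbb A_\pi(\pi^b)$ for each $b\in\mathcal B$. The smallest $b$ supplies $\hat{\mathbb A}_\pi(\pi')$.

(2) If $\hat{\mathbb A}_\pi(\pi')<0.9\varepsilon$, return $\pi$.

(3) Take the largest $b\in\mathcal B$ with $\hat{\mathbb A}_\pi(\pi^b)\ge0.5\varepsilon$. Form $\pi_{\rm new}$ by (4.1), and form the **probe** $\pi^{\rm far}=\pi+K(\pi_{\rm new}-\pi)$.

(4) Call $G_\varepsilon(\pi^{\rm far},\mu)$ to test whether the probe is steep.

(5) If $\pi$ or $\pi^{\rm far}$ is steep, run the ramp from a steep one and update $\pi$ to its output. Otherwise update $\pi$ to $\pi_{\rm new}$. Go to (1).

The probe is a policy because $Kb\le\lambda$. An iteration that updates to $\pi_{\rm new}$ is called **ordinary**.

By Lemma 4.2, each state is heavily thinned only a few times in a run. Thinning can therefore remain costly only if advantages keep appearing at new states. The probe magnifies any advantage that is growing quickly, which would make it steep. The next lemma, proved in the appendix, makes this precise.

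**Lemma 5.1.** *a) In every iteration, $\eta(\pi^{\rm far})\ge\eta(\pi)-\varepsilon/(2L)$.*

*b) Any $T$ consecutive ordinary iterations, indexed from $0$, satisfy*

$$\sum_{t<T-K}d_t(r_tm_t)=O(T\varepsilon/L).$$

*Proof of Theorem 4.4.* On termination $\mathbb A_\pi(\pi')<\varepsilon$, so $\mathrm{OPT}(\pi)<2\varepsilon$. This is (iii).

An ordinary iteration has $\mathbb A_\pi(\pi^b)\ge0.4\varepsilon$, so it gains at least $b\varepsilon/3$ by Theorem 4.1. An iteration with a ramp gains at least $\varepsilon/(2L)$ by Theorem 4.3 and Lemma 5.1(a). This proves (i).

Suppose that an ordinary iteration has $b<\beta$. Then $\mathbb A_\pi(\pi')\ge0.8\varepsilon$ and $\mathbb A_\pi(\pi^{2b})<0.6\varepsilon$. By (4.3),

$$0.2\varepsilon<\mathbb A_\pi(\pi')-\mathbb A_\pi(\pi^{2b})=d_\pi\sum_a\pi'\Big(1-\frac y{2b}\Big)^+A_\pi\le d_\pi(r\,m_\pi).$$

By Lemma 5.1(b), this happens at most $K+O(T/L)\le T/2$ times in $T$ consecutive ordinary iterations. The other iterations have $b=\beta$, and together they gain at least $(T/2)\beta\varepsilon/3=\lambda\varepsilon/6$.

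A block of $T$ iterations that contains a ramp gains at least as much. Since $\eta\in[0,1]$, there are $O(TL^2/\varepsilon)$ iterations. Each makes at most two calls outside its ramp. There are at most $2L/\varepsilon$ ramps, which make $O(nL^5/\varepsilon)$ calls in all. This proves (ii). $\square$

## 6 How Few Calls Are Possible?

We now answer question 3. The algorithm may be randomized, has unlimited computation, and sees each answer of the chooser at every state. It may call $G_\varepsilon(\pi,\nu)$ for any $\nu$ that it specifies by a rule for acting and stopping after a $\mu$-restart. This includes $\mu$ and $\nu_\pi$.

**Theorem 6.1.** *There is an absolute constant $c>0$ with the following property. Let $1\le q\le1/\varepsilon$, and consider any algorithm that makes at most $q$ calls and has a fixed finite budget of restarts. For some two-action MDP with $H=30L$ and some $\varepsilon$-greedy chooser, its output satisfies*

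$$\mathrm{OPT}(\pi)\ge\frac c{qL^4}$$

*with probability at least $1/2$.*

Hence, for small $\varepsilon$, the threshold $2\varepsilon$ requires $\Omega(1/(\varepsilon L^4))$ calls, and the threshold of Theorem 4.5(a) requires $\Omega(1/(\varepsilon L^5))$ calls.

The proof hides a chain that can be discovered only a few links at a time, as in lower bounds for local search and stationary points [2, 5]. It uses a large state space to make samples uninformative, as in [7].

Let $H=30L$ and $J=(q+2)H\le e^{2L}$, and note that $\gamma^H\ge1/4$. A **gadget** is a complete binary tree of depth $H$, in which the action selects a child, together with two absorbing states. One absorbing state has reward $1$, and all other rewards are $0$.

Distinct leaves $z_1,\dots,z_J$ are marked. The leaf $z_j$ has **rank** $j$, and unmarked leaves have rank $0$. From a leaf of rank $j$, either action leads:

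- if $j<J$, to $z_{j+1}$ with probability $1/2$, and to each of the $H$ proper ancestors of $z_{j+1}$ with probability $H^{-2}$;
- to the rewarding state with probability $j/(4J)$;
- to the other absorbing state with the remaining probability.

A policy that visits rank $j$ thus also visits the whole path to rank $j+1$. This rules out approximate local optima partway along the chain.

**Lemma 6.2.** *Fix a gadget and a policy $\pi$, and let $g=(M_\pi m_\pi)(\mathrm{root})$. Let $\omega$ be the probability that the first leaf reached from the root has rank at least $J-H$. Then*

$$\frac\gamma{4J}\le(2/3)^H+2\omega+O(H^3)\,g.$$

*Proof.* Put $\Delta=\gamma/(4J)$. Let $W_j$ be the value of a leaf of rank $j$, and let $v=\gamma^{-H}V_\pi(\mathrm{root})$. Then $v$ is the expected value of the first leaf reached.

Let $\Sigma_j$ be the sum of $m_\pi$ over the proper ancestors of $z_j$. A node $u$ with child $u'$ satisfies $V_\pi(u)\ge\gamma V_\pi(u')-m_\pi(u)$. So the node $u_i$ at distance $i\in\{0,\dots,H\}$ above $z_j$ satisfies

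$$\gamma^iW_j-\Sigma_j\le V_\pi(u_i)\le\gamma^i(v+4\Sigma_j).\tag{6.1}$$

Let $\theta=\gamma/2+\gamma H^{-2}\sum_{i=1}^H\gamma^i$, so that $1/4\le\theta\le\frac\gamma2(1+2/H)\le2/3$. Substituting (6.1) into the Bellman equation at a leaf of rank $j<J$ gives

$$j\Delta+\theta W_{j+1}-\Sigma_{j+1}\le W_j\le j\Delta+\theta(v+4\Sigma_{j+1}).\tag{6.2}$$

Let $\rho_j$ be the value of $(I-\gamma P_\pi)^{-1}m_\pi$ at a leaf of rank $j$. For $j<J$ we have $\rho_j\ge\frac\gamma2\rho_{j+1}+\gamma H^{-2}\Sigma_{j+1}$. Also $\theta^k\le e^2(\gamma/2)^k$ for $k\le H$. Hence, for $j<J-H$,

$$\sum_{k=0}^H\theta^k\Sigma_{j+1+k}=O(H^2\rho_j).$$

For such $j$, use (6.1) with $i=0$ and then iterate the first inequality of (6.2) $H$ times:

$$v+4\Sigma_{j+1}\ge W_{j+1}\ge(j+1)\Delta\,\frac{1-\theta^H}{1-\theta}-O(H^2\rho_j).$$

Thus $(j+1)\Delta\le(1-\theta)v+\theta^H+O(H^2\rho_j)$. The second inequality of (6.2) now gives

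$$W_j\le v-\Delta+\theta^H+O(H^2\rho_j).$$

For $j\ge J-H$, we use $W_j\le1\le v-\Delta+2$ instead. Average over the rank $j$ of the first leaf. The lemma follows from $E[W_j]=v$ and $\gamma^HE[\rho_j]\le Hg$. $\square$

*Proof of Theorem 6.1.* Take many disjoint gadgets, marked independently and uniformly at random, and let $\mu$ be uniform on their roots. Draw in advance the gadgets in which the algorithm's restarts will land, and reveal those gadgets completely. With enough gadgets, the revealed fraction is at most $\zeta$.

*The chooser.* The $k$-th **truncation** of a gadget unmarks the leaves of rank above $kH$, and redirects the non-absorbing transitions of $z_{kH}$ to the absorbing state of reward $0$. The **default answer** to the $k$-th call is the policy that is greedy for the queried $\pi$ in the $k$-th truncation of every gadget, with ties broken by a fixed rule. The chooser gives this answer if it is valid, and an exactly greedy policy otherwise.

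We analyze the interaction in which default answers are always given. It agrees with the real interaction until one of them is invalid. Regard the output as query $q+1$. In an unrevealed gadget, query $k$ depends on the marks only through $z_1,\dots,z_{(k-1)H}$.

*High ranks are rarely reached.* Let an agent start at the root of an unrevealed gadget and act by any rule determined by query $k$. We claim that it visits a leaf of rank at least $kH$ with probability at most $\zeta$, taken over the marks and the trajectory.

Expose $z_1,\dots,z_{(k-1)H}$ at the start, and expose the next mark after each visit to a leaf. Call a visit *lucky* if the leaf is marked but not yet exposed. Until the first lucky visit, each leaf reached is determined by exposed marks and independent randomness. The unexposed marks remain uniform over the leaves that are neither exposed nor previously visited. So one of the first $H$ visits is lucky with probability at most $HJ/(2^H-J-H)\le\zeta/2$.

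Without a lucky visit, these $H$ leaves all have rank below $kH$. Each visit to a leaf is followed by absorption with probability at least $1/3$, so more than $H$ visits occur with probability at most $(2/3)^H\le\zeta/2$. This proves the claim.

*The default answers are valid.* Let $\tilde Q$ be the state-action values of $\pi$ in the $k$-th truncation. The default answer has error

$$\xi(s)\le2\sum_a|Q_\pi(s,a)-\tilde Q(s,a)|.$$

By coupling, each summand is at most the probability of visiting rank at least $kH$ when starting from $(s,a)$ and following $\pi$.

Apply the claim to the agent that samples $s\sim\nu M_\pi$, takes a uniform action and then follows $\pi$. Allowing for the revealed gadgets, we get $E[\nu M_\pi\xi]\le5\zeta$. By Markov's inequality, some default answer is invalid with probability at most $5q\zeta/\varepsilon\le1/4$.

*The output.* Let $\bar\omega$ be the average of $\omega$ over the gadgets under the output policy. The claim with $k=q+1$ gives $E[\bar\omega]\le2\zeta$. So with probability at least $1/2$, all default answers are valid and $\bar\omega\le8\zeta$. Averaging Lemma 6.2 over the gadgets then gives

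$$\frac\gamma{4J}\le17\zeta+O(H^3)\,\mathrm{OPT}(\pi).$$

Since $J\le e^{2L}$, this implies $\mathrm{OPT}(\pi)=\Omega(1/(qL^4))$. Some fixed choice of marks attains the same probability. $\square$

## 7 Discussion

For a fixed action set, the quadratic number of calls in conservative policy iteration is unnecessary, and a nearly linear number is unavoidable.

### 7.1 The Remaining Gap

Theorems 4.5 and 6.1 determine the exponent of $1/\varepsilon$ under either relaxation. If both the distribution $\mu$ and the threshold $2\varepsilon$ are kept, we have shown only that the exponent lies between $1$ and $4/3$.

Up to logarithms, Theorem 4.4 improves on $\varepsilon^{-2}$ when $n\ll\varepsilon^{-1/2}$, and Theorem 4.5 does so when $n\ll\varepsilon^{-1}$. The constants and logarithmic factors are large, and we have not optimized them or the dependence on $n$.

### 7.2 What Is Asked of the Chooser?

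As in [6], the chooser competes with all policies. This makes $\xi$ nonnegative, which our proofs need. They do not cover a chooser that competes only with a restricted class.

Probes and the intermediate policies of a ramp are passed to the chooser without being adopted as updates. By Lemma 5.1(a) and (8.1) below, their performance is never more than $\varepsilon/L$ below that of the current policy. Every policy we construct can be evaluated at a state from the stored answers at that state.

## 8 Appendix: Proofs

Let $\bar d_\pi(s)=\Pr(s_\tau=s,\ \tau\le10HL)$. Then $\bar d_\pi\le d_\pi$, and the missing mass is at most $\zeta$. The next lemma compares state distributions multiplicatively. Its second part is a standard change of measure through moments of the likelihood ratio (compare [8]).

**Lemma 8.1.** *Let $f$ take values in $[0,1]$.*

*a) If $\sigma\ge(1-x/H)\pi$ with $0\le x\le1/(10L)$, then $\bar d_\sigma\ge(1-10xL)\bar d_\pi$. Hence $d_\sigma f\ge(1-10xL)d_\pi f-\zeta$.*

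*b) A thinned step satisfies $d_{\pi_{\rm new}}f\le e^{30/L}d_\pi f+4\zeta$.*

*Proof.* (a) A path of at most $10HL$ steps keeps at least a fraction $(1-x/H)^{10HL}\ge1-10xL$ of its probability.

(b) Let $\sigma$ be given by (4.1) with $w$ replaced by $w^0=\min\{b,\lambda H\pi\}\pi'$. At each state, $\sigma$ and $\pi_{\rm new}$ are within $\zeta/H$ in total variation. Since $E[\tau]\le H$, coupling gives $d_{\pi_{\rm new}}f\le\bar d_\sigma f+2\zeta$.

The policy $\sigma$ vanishes wherever $\pi$ does. Elsewhere $\sigma/\pi\le1+x_a$, where $x_a=w^0/(H\pi)\le\lambda$ and $\sum_a\pi x_a\le\lambda/H$. Using $(1+x)^{1/\lambda}\le1+2x/\lambda$ for $x\in[0,\lambda]$,

$$\sum_a\pi\,(\sigma/\pi)^{1/\lambda}\le1+2/H.$$

So over at most $10HL$ steps, the likelihood ratio has $(1/\lambda)$-th moment at most $e^{20L}$. By Hölder's inequality,

$$\bar d_\sigma f\le e^{20/L}(d_\pi f)^{1-\lambda}\le e^{20/L}\zeta^{-\lambda}(d_\pi f+\zeta)=e^{30/L}(d_\pi f+\zeta).\qquad\square$$

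In a run, $\pi_j\ge(1-\lambda/H)\pi_t$ whenever $j\ge t$. Lemma 8.1 therefore gives

$$\bar d_t\le2\bar d_j\quad(j\ge t),\qquad d_{t+1}\xi_t\le2\varepsilon,\qquad d_{t+1}\ell_t\le2b_t\varepsilon.\tag{8.1}$$

*Proof of Theorem 4.1.* By (4.2), the gain is $d_{\pi_{\rm new}}(p-\ell)$. Apply Lemma 8.1(a) with $x=\lambda$ to $p/b$, and Lemma 8.1(b) to $\ell/b$. The gain is at least

$$\Big(1-\frac{10}L\Big)d_\pi(p-\ell)-\Big(e^{30/L}-1+\frac{10}L\Big)d_\pi\ell-5b\zeta.$$

Now use $d_\pi(p-\ell)=b\,\mathbb A_\pi(\pi^b)$ and $d_\pi\ell\le b\varepsilon$. $\square$

The idea behind Theorem 4.3 is that the displacement already made at a state certifies that an advantage remains there. Profits therefore compound along the ramp, and Lemma 4.2 limits the interruptions.

*Proof of Theorem 4.3.* For $t\ge1$ we have $\pi_t\ge(1-X_t/H)\pi_0$. So $\pi_t=(1-X_t/H)\pi_0+(X_t/H)\sigma_t$ for some policy $\sigma_t$. Define

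$$\phi_t=-HA_t(\cdot,\pi_0)=H(I-\gamma P_0)(V_t-V_0).$$

From $A_t(\cdot,\pi_t)=0$ we get $(1-X_t/H)\phi_t=X_tA_t(\cdot,\sigma_t)$. Since $m_t\ge0$, it follows that

$$X_tm_t\ge(1-X_t)\phi_t^+.\tag{8.2}$$

*Decomposing $\phi_t$.* We have $H(I-\gamma P_0)M_{j+1}=\Lambda_j-\Lambda'_j$, where

$$\Lambda_j=I+\gamma X_{j+1}P_{\sigma_{j+1}}M_{j+1},\qquad\Lambda'_j=\gamma X_{j+1}P_0M_{j+1}.$$

Both matrices are nonnegative. By (4.2), $\phi_t=\sum_{j<t}(\Lambda_j-\Lambda'_j)(p_j-\ell_j)$. Hence $\phi_t\ge F_t-B_t$, where

$$F_t=\sum_{j<t}\Lambda_jp_j\ge0,\qquad B_t=\sum_{j<t}(\Lambda_j\ell_j+\Lambda'_jp_j)\ge0.$$

*Growth at each state.* For $t\ge1$, equations (4.3) and (8.2) give

$$F_{t+1}-F_t\ge p_t\ge\kappa(1-r_t)X_tm_t\ge\kappa(1-r_t)(1-X_t)F_t-\kappa B_t.$$

Dividing by $X_{t+1}=(1+\kappa)X_t$,

$$\frac{F_{t+1}}{X_{t+1}}\ge\big(1-\kappa(r_t+X_t)\big)\frac{F_t}{X_t}-\kappa\frac{B_t}{X_t}.$$

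The factors $1-\kappa(r_t+X_t)$ lie in $[0,1]$. By Lemma 4.2, their product is at least $1-\kappa N-\lambda\ge1/2$. The first step discards nothing, so $F_1/X_1\ge m_0$. Writing $X=X_{t^*}$, we obtain

$$\frac{F_{t^*}}X\ge\frac{m_0}2-\kappa\sum_{1\le t<t^*}\frac{B_t}{X_t}.\tag{8.3}$$

*Averaging over $d_0$.* Let $f$ take values in $[0,1]$. For any policy $\pi$,

$$d_\pi M_\pi f=(1-\gamma)^2\sum_k(k+1)\gamma^k\mu P_\pi^kf\le21L\,d_\pi f+2\zeta.$$

Indeed, $(1-\gamma)(k+1)\le21L$ for $k\le20HL$. The remaining weight is the probability that two independent copies of $\tau$ sum to more than $20HL$, which is at most $2\zeta$.

Combining this with $\gamma d_0P_0\le d_0$ and (8.1) gives

$$d_0\Lambda'_jf\le X_{j+1}\big(42L\,d_{j+1}f+6\zeta\big).$$

Since $Hd_0(I-\gamma P_0)=\mu$, we also have $d_0\Lambda_j=d_{j+1}+d_0\Lambda'_j$. As $X_{j+1}\le\lambda$, it follows that $d_0\Lambda_jf\le2d_{j+1}f+\zeta$.

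Let $Y=\sum_{j<t^*}d_{j+1}p_j$. Applying these two bounds to $p_j/b_j$ and $\ell_j/b_j$, and using (8.1),

$$d_0F_{t^*}\le2Y+\zeta X,\qquad d_0B_t\le X_t(5\varepsilon+42LY).$$

Now average (8.3) over $d_0$. Since $\kappa t^*\le11L$ and $L^2\le1/X$, we get

$$464\,\frac YX\ge\frac{\mathrm{OPT}(\pi_0)}2-56L\varepsilon.$$

By (4.2) and (8.1),

$$\eta(\pi_{t^*})-\eta(\pi_0)\ge Y-2\varepsilon X\ge X\Big(\frac{\mathrm{OPT}(\pi_0)}{928}-L\varepsilon\Big).$$

The theorem follows from $X\ge\lambda/2$ and $L\varepsilon\le\mathrm{OPT}(\pi_0)/4000$. $\square$

*Proof of Lemma 5.1.* Consider the policies $\pi(x)=\pi+(x/H)(\pi^b-\pi)$ for $x\in[0,1]$. They include $\pi(b)=\pi_{\rm new}$ and $\pi(Kb)=\pi^{\rm far}$. Along this line,

$$M'=\gamma M(P_{\pi^b}-P_\pi)M.$$

In the maximum row sum norm, $\|M'\|\le2$ and $\|M''\|\le8$. Hence $|V'|\le3$ and $|V''|\le12$, and so $|A'|\le6$ and $|A''|\le24$.

Put $h=12K^2\beta^2$. For any function $\psi$ with $|\psi''|\le24$, the error formula for linear interpolation gives

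$$\big|\psi(Kb)-\psi(b)-(K-1)(\psi(b)-\psi(0))\big|\le h.\tag{8.4}$$

(a) Apply (8.4) to $\psi(x)=d_{\pi(x)}\xi$. Together with (8.1), it gives $d_{\pi^{\rm far}}\xi\le2K\varepsilon+h$. By (2.1) and (5.1),

$$\eta(\pi^{\rm far})-\eta(\pi)=K\,d_{\pi^{\rm far}}(p-\ell)\ge-K\beta(2K\varepsilon+h)\ge-O(\varepsilon/L^2)\ge-\frac\varepsilon{2L}.$$

(b) The iterations form a run $\pi_0,\dots,\pi_T$. For $t<T$, both $\mathrm{OPT}(\pi_t)$ and $\mathrm{OPT}(\pi_t^{\rm far})$ are at most $\Gamma$. By (8.1) and Lemma 4.2,

$$\sum_{t<T}d_tr_t\le2\bar d_T\sum_{t<T}r_t+T\zeta\le3N.\tag{8.5}$$

Put $h'=12K\beta$ and $u_t=\min\{(m_t-h)^+,h'\}$. Then

$$m_t\le h+m_t\mathbf 1[m_t\ge h']+u_t.$$

We bound the contributions of these three terms to $\sum_td_t(r_tm_t)$. From here on, sums and maxima over $t$ range over $t<T-K$.

*Small advantages.* By (8.5), the first term contributes at most $3Nh$.

*Large advantages.* Each step changes $m_t(s)$ by at most $6\beta$. So if $m_t(s)\ge h'$, then $m_j(s)\ge m_t(s)/2$ for $t\le j\le t+K$. With (8.1), this gives

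$$\bar d_t(s)m_t(s)\le\frac4K\sum_{j<T}d_j(s)m_j(s).$$

The right side does not depend on $t$. By Lemma 4.2, the second term contributes at most $4NT\Gamma/K+T\zeta$.

*Intermediate advantages.* By Lemma 4.2, the third term contributes at most $N\sum_s\max_td_t(s)u_t(s)$. Bounding each maximum by the initial value plus all increases,

$$\sum_s\max_td_t(s)u_t(s)\le\Gamma+\sum_td_t(u_{t+1}-u_t)^++\sum_t(d_{t+1}-d_t)^+u_{t+1}.\tag{8.6}$$

For the first sum, suppose that $u_{t+1}(s)>u_t(s)$. Then $m_{t+1}(s)>h$ and $m_{t+1}(s)-m_t(s)\ge u_{t+1}(s)-u_t(s)$. Apply (8.4) to $\psi(x)=A_{\pi(x)}(s,a)$, where $a$ attains $m_{t+1}(s)$. Since $\psi(0)\le m_t(s)$,

$$m_{\pi_t^{\rm far}}(s)\ge m_{t+1}(s)-h+(K-1)\big(m_{t+1}(s)-m_t(s)\big)\ge(K-1)\big(u_{t+1}(s)-u_t(s)\big).$$

Lemma 8.1(a) gives $d_tm_{\pi_t^{\rm far}}\le2(\Gamma+\zeta)$. So the first sum in (8.6) is $O(T\Gamma/K)$.

For the second sum, use the inequality $(x-x')^+\le x/K+K(\sqrt x-\sqrt{x'})^2$, valid for $x,x'\ge0$. It bounds that sum by $T\Gamma/K+Kh'\sum_t\mathcal H_t$, where

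$$\mathcal H_t=\sum_s\Big(\sqrt{d_{t+1}(s)}-\sqrt{d_t(s)}\Big)^2.$$

This squared Hellinger distance is at most the Kullback–Leibler divergence of $d_t$ from $d_{t+1}$. By data processing and the chain rule for trajectories stopped at $\tau$,

$$\mathcal H_t\le H\,E_{s\sim d_t}\big[\mathrm{KL}\big(\pi_t(\cdot;s)\,\|\,\pi_{t+1}(\cdot;s)\big)\big].$$

At each state, bound KL by the $\chi^2$ divergence and use (4.1). Summing over the support of $\pi_{t+1}$,

$$H\cdot\mathrm{KL}\le\sum_a\frac{w_t^2+\beta^2\pi_t^2}{H\pi_t/2+w_t}\le\beta r_t+2\beta^2.$$

To check the terms in $w_t^2$, consider two cases. If $\lambda H\pi_t\ge\zeta$, then $H\pi_t/2\ge y_t$, so the term is at most $\beta w_t/y_t$. Otherwise $y_t\le2\zeta\le\beta$, so the term is at most $w_t\le\beta w_t/y_t$. By (8.5), $\sum_t\mathcal H_t\le3\beta N+2T\beta^2\le4\beta N$.

Adding the three contributions and using $K\le T$,

$$\sum_td_t(r_tm_t)=O\Big(\frac{NT\Gamma}K+T\zeta+N^2K^2\beta^2\Big).$$

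Here $N\Gamma/K+\zeta=O(\varepsilon/L)$. By (5.1), $N^2K^2\beta^2=N^2K^2\beta^3\,T/\lambda=O(T\varepsilon L^{-18})$. $\square$

*Proof of Theorem 4.5.* (a) While $\pi$ is steep, update it to the output of its ramp. By Theorem 4.3 there are at most $L/\varepsilon$ updates, each using $O(nL^4)$ calls. The final policy is not steep, so $\mathrm{OPT}(\pi)\le\Gamma$.

(b) Obtain $\pi'=G_\varepsilon(\pi,\nu_\pi)$, and return $\pi$ if $\hat{\mathbb A}_\pi(\pi')<0.7\varepsilon$. Otherwise update $\pi$ to

$$\sigma=\Big(1-\frac bH\Big)\pi+\frac bH\,\pi',\qquad b=\frac1{100(n+L)},$$

and repeat. Define

$$\rho=\frac{10}9\nu_\pi M_\pi=\sum_{k\ge0}10^{-k}d_\pi(UM_\pi)^k.$$

Then $d_\pi\xi\le\rho\xi\le10\varepsilon/9$. So on termination $\mathrm{OPT}(\pi)<0.8\varepsilon+10\varepsilon/9<2\varepsilon$.

At an update, $\mathbb A_\pi(\pi')\ge0.6\varepsilon$. Combine $P_\sigma\le P_\pi+(bn/H)U$ with $d_\sigma=(1-\gamma)\mu+\gamma d_\sigma P_\sigma$, and multiply by the nonnegative matrix $(I-\gamma P_\pi)^{-1}$. This gives

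$$d_\sigma\le d_\pi+bn\,d_\sigma UM_\pi.$$

Iterating with $bn\le1/100$ yields $d_\sigma\le d_\pi+\rho/10$. Lemma 8.1(a) gives $d_\sigma m_\pi\ge0.9\,\mathrm{OPT}(\pi)-\zeta$. By (2.1),

$$\frac{\eta(\sigma)-\eta(\pi)}b=d_\sigma(m_\pi-\xi)\ge0.9\,\mathbb A_\pi(\pi')-0.1\,d_\pi\xi-0.1\,\rho\xi-\zeta\ge\frac\varepsilon4.$$

Hence there are at most $400(n+L)/\varepsilon$ updates. $\square$
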